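\documentclass[conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\dTV}{d_{\rm TV}}
\newcommand{\dH}{d_{\rm H}}

\theoremstyle{plain}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\newtheorem{Asm}{Assumption}
\allowdisplaybreaks

\title{What Social Interactions Must Reveal\\ About the Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The graph of a social learning network can be recovered from public beliefs when the agents follow a log-linear rule. We ask how much of this is due to the rule and how much to learning itself. The agents must track a changing hypothesis, but they may use any rule, including one that conceals the graph with noise, false messages or a shared key. We give an online procedure that extracts a pattern of information flow from the public messages and the past hypotheses. This pattern is present in the true graph and accounts for all of the accuracy of the agents. No observer can be guaranteed more: for every prior on graphs, the least information that must be disclosed to reach given error levels equals a finite rate--distortion formula. On Erd\H{o}s--R\'enyi graphs with edge probability $p$ and a slowly changing hypothesis, dividing the error of isolated agents by $K$ costs asymptotically $(1-1/K)\pi^2/(6p)+K\log(1/p)$ nats. The cost is due to adaptation. A fixed hypothesis can be learned with centralized accuracy, up to a fixed delay, while disclosing arbitrarily little.
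\end{abstract}

\section{Introduction}
Agents that learn over a network leave a public trace of opinions, and this trace depends on who listens to whom. Shumovskaia, Ntemos, Vlaski and Sayed~\cite{ogl} used it to estimate the graph online when the agents track a changing hypothesis by adaptive social learning~\cite{asl}. Later work recovers the paths of influence~\cite{explain} and the informativeness of the agents~\cite{influencers}, and related methods cope with unobserved nodes~\cite{partial}. All of these results rest on a particular linear recursion. Directed information graphs~\cite{dig} need no such model, but they rely on a positivity condition that fails when two agents relay the same message. They also do not say which dependencies an accurate network is obliged to have.

Other studies take the side of the agents. Feedback can be added to a consensus protocol to obstruct topology inference while preserving coordination~\cite{feedback}. In cryptography, topology-hiding computation asks whether corrupted participants can be kept entirely ignorant of the graph~\cite{hj,mor,ball}. Performance limits of decentralized decision-making, without regard to disclosure, are studied in~\cite{limit}. To our knowledge, no earlier result relates the accuracy of a learning network to what it must disclose about its graph under an arbitrary rule.

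In this work, we determine this relation exactly. The object that cannot be hidden is a \emph{schedule}, which states how soon the signals of each agent can reach each other agent. We obtain four results.
\begin{itemize}
\item Under any rule, an observer can find online a schedule that the true graph supports and that suffices for the accuracy of every agent. The guarantee holds in finite time (Theorem~\ref{thm:obs}).
\item The least possible disclosure equals the least mutual information between the graph and such a schedule (Theorem~\ref{thm:rd}). Thus any gain from cooperation exposes edges, and under mild conditions optimal tracking exposes the whole graph.
\item If the hypothesis never changes, the disclosure can be made arbitrarily small at the cost of a fixed delay (Theorem~\ref{thm:static}).
\item On Erd\H{o}s--R\'enyi graphs the trade-off has an asymptotic closed form, which agents can attain knowing only their own neighbors (Theorem~\ref{thm:er}).
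\end{itemize}

Several tools are borrowed. The splicing of networks below adapts the rectangle and cut-and-paste arguments of communication complexity~\cite{bjks}. The observer's closure operation resembles certified propagation~\cite{koo}. The trade-off has the form of K\"orner's graph entropy~\cite{korner} with distortion constraints, and the integral behind the constant $\pi^2/6$ is familiar from bootstrap percolation~\cite{holroyd}.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:inverse} develops the algorithm and proves its optimality, and Section~\ref{sec:er} treats random graphs.

\section{Social Learning Model}\label{sec:model}
There are $N\geq2$ agents on a directed graph $G$ drawn from a known prior. The set $\cN_k$ consists of $k$ and the agents that $k$ hears. The true hypothesis at time $i$ is $\theta_i$, an element of a finite set $\Theta$.

\begin{Asm}[\bf Changing hypothesis]\label{asm:chain}
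The sequence $(\theta_i)_{i\in\mathbb Z}$ is a stationary Markov chain with invariant law $\nu$. Every entry of its transition matrix $\Pi$ is at least $\varepsilon>0$.
\end{Asm}

Given the hypothesis sequence, the private signals $\zeta_{k,i}$ are independent across agents and time, with densities $L_k(\cdot|\theta_i)$. Agents receive signals from time $1$ on. Earlier signals serve only to define steady-state benchmarks.

\begin{Asm}[\bf Bounded likelihoods]\label{asm:bounded}
There is a constant $b<\infty$ with $|\log(L_k(\zeta|\theta)/L_k(\zeta|\theta'))|\leq b$ for all $k,\zeta,\theta,\theta'$.
\end{Asm}

We measure the evidence that the network receives per round by
\begin{equation}
\Delta\triangleq\sum_{k=1}^N\max_{\theta,\theta'}\log\int\frac{L_k(\zeta|\theta)^2}{L_k(\zeta|\theta')}\,d\zeta\leq Nb .
\end{equation}

At each time $i\geq1$, agent $k$ posts a message $m_{k,i}$, one component of which is its public belief $\mu_{k,i}$. A \emph{rule} is any measurable prescription
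\begin{equation}\label{eq:rule}
m_{k,i}=f_{k,i}\big(U,\ \omega_k,\ \zeta_{k,1:i},\ (m_{\ell,1:i-1})_{\ell\in\cN_k}\big).
\end{equation}
Here $\omega_k$ is a private random seed, and $U$ is known to all agents. The choice of $U$ is part of the rule. Signals, seeds and messages take values in standard Borel spaces. We call $(\omega_k,\zeta_{k,1:i})$ the \emph{private state} of agent $k$.

\begin{Asm}[\bf Finite shared knowledge]\label{asm:key}
The variable $U$ is discrete, has finite entropy $H(U)$, and determines $G$. The variables $U,\omega_1,\dots,\omega_N$ and the process of hypotheses and signals are mutually independent.
\end{Asm}

The agents may therefore know the whole graph and share a key of any fixed length. Adaptive social learning is the case in which $m_{k,i}$ is the intermediate belief exchanged in~\cite{ogl}. Bayesian updating and all forms of private masking noise are also covered.

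Accuracy is measured by a loss $c(\mu,\theta)\in[0,1]$. Examples are the \emph{error loss}, which indicates that the decision $\arg\max\mu$ differs from $\theta$, and the \emph{squared loss} $\frac12\|\mu-\bm 1_\theta\|^2$. The \emph{risk} of agent $k$ is
\begin{equation}
\limsup_{T\to\infty}\frac1T\sum_{i=1}^T\bE\, c(\mu_{k,i},\theta_i).
\end{equation}

Logarithms are natural. We write $\dTV$ for total variation and $\dH^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, so that $\dTV\leq\dH$ and $\dH^2\leq D_{KL}$.

\section{Inverse Modeling Problem}\label{sec:inverse}
\subsection{Problem Statement}
The observer knows the model and the functions $f_{k,i}$, but not $U$, the seeds or the signals. As in the known-state variant of~\cite{ogl}, it is also told the true hypotheses. Its record at time $n$ is
\begin{equation}
\cF_n=\big(\theta_{0:n},\ m_{1,1:n},\dots,m_{N,1:n}\big).
\end{equation}
The \emph{leakage} of a rule is the mutual information $I(G;\cF_\infty)$. This quantity is unchanged if the hypotheses reach the observer only after a delay. For $D=(D_1,\dots,D_N)$, let $R(D)$ be the infimum of the leakage over all rules under which each agent $k$ has risk at most $D_k$. We seek $R(D)$ and an algorithm that extracts this much information from every such rule.

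\subsection{Schedules and Their Risks}
A \emph{schedule} is a matrix $\tau$ with $\tau_{kk}=0$ and $\tau_{jk}\in\{1,\dots,N-1,\infty\}$ for $j\neq k$. A graph \emph{supports} $\tau$ if
\begin{equation}\label{eq:support}
0<\tau_{jk}<\infty\ \Longrightarrow\ \tau_{j\ell}<\tau_{jk}\ \text{ for some }\ell\in\cN_k .
\end{equation}
The signals of $j$ can then be relayed to $k$ within $\tau_{jk}$ rounds. An entry $\tau_{jk}=1$ asserts the edge $j\to k$. A larger finite entry asserts that $k$ hears at least one member of a specified set.

Let $r_k(\tau)$ be the Bayes risk of estimating $\theta_0$ from the signals
\begin{equation}\label{eq:allowed}
\{\zeta_{j,t}:\ 1\leq j\leq N,\ t\leq-\tau_{jk}\}.
\end{equation}
Let $r_k^\circ$ be the Bayes risk when $k$ has only its own signals. We also need a finite-window version. Let $r_k^W(\tau|s)$ be the Bayes risk of estimating $\theta_W$ from $\{\zeta_{j,t}:1\leq t\leq W-\tau_{jk}\}$ when $\theta_0=s$. The next lemma is a standard filter stability argument~\cite{cmr}.

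\begin{Lem}[\bf Forgetting]\label{lem:forget}
For even $W$ and all $s$, $k$ and $\tau$,
\begin{equation}
r_k^W(\tau|s)\geq r_k(\tau)-2(1-\varepsilon)^{W/2}.
\end{equation}
\end{Lem}
\begin{proof}
Put $h=W/2$. Revealing $\theta_h$ can only lower the risk, and it makes the signals up to time $h$ irrelevant. Since $\dTV(\Pi^h(s,\cdot),\nu)\leq(1-\varepsilon)^h$,
\[
r_k^W(\tau|s)\geq\sum_{s'}\nu(s')\,r_k^h(\tau|s')-(1-\varepsilon)^h .
\]
By stationarity, the sum is the Bayes risk for $\theta_0$ given $\theta_{-h}$ and the signals~\eqref{eq:allowed}. Given those signals, $(\theta_{-h},\dots,\theta_0)$ is a Markov chain with transition probabilities
\[
\frac{\Pi(s,s')\beta_t(s')}{\sum_{s''}\Pi(s,s'')\beta_t(s'')}\geq\varepsilon\,\frac{\beta_t(s')}{\sum_{s''}\beta_t(s'')},
\]
where $\beta_t(s')$ is the likelihood of those signals from time $t$ on, given $\theta_t=s'$. The right side does not depend on $s$ and sums to $\varepsilon$. Each step therefore contracts total variation by $1-\varepsilon$. Hence knowing $\theta_{-h}$ changes the posterior of $\theta_0$, and so the Bayes risk, by at most $(1-\varepsilon)^h$.
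\end{proof}

\subsection{Spliced Networks}
We will compare the true network with artificial ones in which different agents use different values of $U$ and face different hypotheses.

\begin{Lem}[\bf Product form]\label{lem:product}
Let the agents start from independent private states. Let agent $\ell$ run~\eqref{eq:rule} with a value $u_\ell$ in place of $U$ and with the neighborhood that $u_\ell$ gives it. Let its signals be drawn independently along a fixed hypothesis sequence $x^\ell$. Given the messages posted so far, the private states are independent, and so are the next messages. The conditional laws for agent $\ell$ are given by kernels that depend only on $u_\ell$, $x^\ell$ and its own initial law.
\end{Lem}
\begin{proof}
Use induction on time. Given the past messages, the new state and message of agent $\ell$ are a function, determined by $u_\ell$, of its old state and a fresh signal. These $N$ pairs are thus conditionally independent, and the law of each has the stated dependence. Conditioning each pair on its own message preserves independence. We fix one jointly measurable version of this last conditional law for each $u_\ell$, $x^\ell$ and initial law.
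\end{proof}

Fix a time $n$, a value of $\cF_n$ and a window length $W$. Let $\pi_n$ be the posterior law of $U$, and consider only values $u$ with $\pi_n(u)>0$. By Lemma~\ref{lem:product}, the private states are independent given $\cF_n$ and $U=u$. The future hypotheses form a Markov chain started at $\theta_n$, independent of $U$ and of these states.

For $\bm u=(u_1,\dots,u_N)$ and $\bm x=(x^1,\dots,x^N)$ with $x^\ell\in\Theta^W$, define the \emph{spliced network} as follows. The messages up to time $n$ are those in $\cF_n$. Independently of the others, agent $\ell$ draws its private state from its conditional law given $\cF_n$ and $U=u_\ell$. It then runs for $W$ rounds with parameter $u_\ell$ and signals drawn along $x^\ell$.

Let $P^{\bm u,\bm x}$ be the law of the messages in these rounds. A non-bold superscript means that all agents share that value. Thus $P^{u,x}$ is the true law given $\cF_n$, $U=u$ and $\theta_{n+1:n+W}=x$. The next lemma controls spliced networks by true ones.

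\begin{Lem}[\bf Splicing inequality]\label{lem:splice}
For all $u$, $\bm u$ and $\bm x$,
\begin{equation}
\dTV(P^{u,\bm x},P^{\bm u,\bm x})\leq2We^{W\Delta/2}\sum_{\ell=1}^N\dH\big(P^{u,x^\ell},P^{u_\ell,x^\ell}\big).
\end{equation}
\end{Lem}
\begin{proof}
Let $q_{\ell,t}^{u,x}$ be the kernel from Lemma~\ref{lem:product} for the message of agent $\ell$ in round $t$ of the window. Set
\[
d_{\ell,t}=\dH\big(q_{\ell,t}^{u,x^\ell},q_{\ell,t}^{u_\ell,x^\ell}\big),
\]
which is a function of the earlier messages. Couple the two networks message by message until they first differ. This gives
\begin{equation}\label{eq:s1}
\dTV(P^{u,\bm x},P^{\bm u,\bm x})\leq\sum_{\ell,t}\bE_{P^{u,\bm x}}\,d_{\ell,t}.
\end{equation}
The laws $P^{u,\bm x}$ and $P^{u,x^\ell}$ are images of two product laws of the signals under the same Markov kernel. By data processing, $dP^{u,\bm x}/dP^{u,x^\ell}$ has second moment at most $e^{W\Delta}$ under $P^{u,x^\ell}$. The Cauchy--Schwarz inequality yields
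\begin{equation}\label{eq:s2}
\bE_{P^{u,\bm x}}\,d_{\ell,t}\leq e^{W\Delta/2}\big(\bE_{P^{u,x^\ell}}\,d_{\ell,t}^2\big)^{1/2}.
\end{equation}
For any two laws $P,Q$ of a pair $(X,Y)$, the triangle inequality gives
\begin{align*}
\big(\bE_{P}\,\dH^2(P_{Y|X},Q_{Y|X})\big)^{1/2}&=\dH(P,P_XQ_{Y|X})\\
&\leq\dH(P,Q)+\dH(Q_X,P_X)\\
&\leq2\dH(P,Q).
\end{align*}
Take $X$ to be the messages before round $t$ and $Y$ the message of $\ell$ in round $t$. The last factor in~\eqref{eq:s2} is then at most $2\dH(P^{u,x^\ell},P^{u_\ell,x^\ell})$. Substitute into~\eqref{eq:s1}.
\end{proof}

\subsection{Algorithm Development}
The observer fixes a tolerance $\eta\in(0,1)$ and updates $\pi_n$ by Bayes' rule. For each agent $j$, it starts from $S_0^j=\{j\}$ and repeatedly adds the agents that very probably hear the current set:
\begin{equation}\label{eq:alg}
S_{r+1}^j=S_r^j\cup\big\{\ell:\ \pi_n(\cN_\ell\cap S_r^j=\emptyset)\leq\eta\big\}.
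\end{equation}
The sets are constant from $r=N-1$ on. The output at time $n$ is the schedule
\begin{equation}
[\widehat\tau_n]_{jk}=\min\{r:\ k\in S_r^j\},\qquad\min\emptyset=\infty .
\end{equation}
By design, this schedule is rarely false. The main point is that it is also complete: the agents cannot persistently do better than it allows.

\begin{Thm}[\bf Graph learning under any rule]\label{thm:obs}
Let Assumptions~\ref{asm:chain}--\ref{asm:key} hold. For every rule and every $n$,
\begin{equation}\label{eq:sound}
\bP(G\text{ does not support }\widehat\tau_n\mid\cF_n)\leq N^2\eta .
\end{equation}
Let $W$ be even and put $C_{k,n}=\bE[c(\mu_{k,n+W},\theta_{n+W})\mid\cF_n,U]$. Then for every agent $k$ and horizon $T$,
\begin{multline}\label{eq:complete}
\frac1T\sum_{n=0}^{T-1}\bE\big(r_k(\widehat\tau_n)-C_{k,n}\big)_+\\
\leq2(1-\varepsilon)^{W/2}+8N^2\sqrt{\frac{W^3e^{W\Delta}H(U)}{\eta\,\varepsilon\,T}} .
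\end{multline}
\end{Thm}
\begin{proof}
By~\eqref{eq:alg}, each of the conditions~\eqref{eq:support} fails with posterior probability at most $\eta$. This proves~\eqref{eq:sound}.

For~\eqref{eq:complete}, fix $n$, $\cF_n$ and $k$, and write $\tau=\widehat\tau_n$ and $\pi=\pi_n$. Let $x$ and $x'$ be independent paths of length $W$ of the chain started at $\theta_n$.

\emph{Step 1: replacing the signals that should arrive too late.} Let $y^\ell$ agree with $x$ at times $t\leq W-\tau_{\ell k}$ and with $x'$ afterwards. The probability of a path under the law of $y^\ell$ differs from that under the law of $x$ in at most one transition factor. Hence the law of $y^\ell$ has density at most $1/\varepsilon$ with respect to that of $x$. For $0\leq j\leq N$, put
\[
\bm x_j=(y^1,\dots,y^j,x,\dots,x).
\]
Let $V_j(u)$ be the mean of $c(\mu_{k,n+W},x_W)$ under $P^{u,\bm x_j}$, averaged over $x$ and $x'$. Then $V_0(U)=C_{k,n}$.

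Under $\bm x_N$, the only signals drawn along $x$ are those of each agent $\ell$ up to round $W-\tau_{\ell k}$. The other signals and the initial states are independent of these signals and of $x$. By Lemma~\ref{lem:forget},
\begin{equation}\label{eq:end}
V_N(u)\geq r_k^W(\tau|\theta_n)\geq r_k(\tau)-2(1-\varepsilon)^{W/2}.
\end{equation}

\emph{Step 2: a network in which they do arrive too late.} Fix $j$. For each $\ell$, define a set $B_\ell$ of values of $U$ by
\[
B_\ell=\begin{cases}
\text{all values},&\tau_{j\ell}\leq1,\\
\{\cN_\ell\cap S^j_{r-2}=\emptyset\},&2\leq\tau_{j\ell}=r<\infty,\\
\{\cN_\ell\cap S^j_{N-1}=\emptyset\},&\tau_{j\ell}=\infty .
\end{cases}
\]
In the last two cases, $\ell$ was not added at the corresponding step of~\eqref{eq:alg}. Thus $\pi(B_\ell)>\eta$ in all cases. The sets $B_\ell$ may have no common element, which is why splicing is needed.

Draw $u_\ell$ from $\pi(\cdot|B_\ell)$, independently of everything else. In the spliced network, every edge $\ell'\to\ell$ satisfies $\tau_{j\ell}\leq\tau_{j\ell'}+1$. So the distance from $j$ to $k$ is at least $\tau_{jk}$, and $m_{k,n+W}$ does not depend on the signals of $j$ after round $W-\tau_{jk}$. These are the only signals whose laws differ between $\bm x_{j-1}$ and $\bm x_j$. Therefore $\mu_{k,n+W}$ has the same law under $P^{\bm u,\bm x_{j-1}}$ and $P^{\bm u,\bm x_j}$, and
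\begin{equation}\label{eq:hybrid}
|V_j(u)-V_{j-1}(u)|\leq\sum_{j'\in\{j-1,j\}}\bE\,\dTV(P^{u,\bm x_{j'}},P^{\bm u,\bm x_{j'}}).
\end{equation}

\emph{Step 3: comparison with what the observer learns.} Let $\bar P^x=\sum_u\pi(u)P^{u,x}$ and
\[
J_n=\bE_x\sum_u\pi(u)\,D_{KL}(P^{u,x}\|\bar P^x).
\]
For independent $u,u'\sim\pi$, the triangle inequality through $\bar P^x$ gives $\bE\,\dH^2(P^{u,x},P^{u',x})\leq4J_n$. Replacing $u'$ by $u_\ell$ costs a factor of at most $1/\eta$. Replacing $x$ by $y^\ell$ costs at most $1/\varepsilon$. By Lemma~\ref{lem:splice} and Jensen's inequality, each of the two terms in~\eqref{eq:hybrid}, averaged over $u\sim\pi$, is at most $4NW\sqrt{e^{W\Delta}J_n/(\eta\varepsilon)}$. Summing over $j$ and using~\eqref{eq:end}, we get
\begin{multline}\label{eq:onestep}
\bE\big[(r_k(\tau)-C_{k,n})_+\mid\cF_n\big]\\
\leq2(1-\varepsilon)^{W/2}+8N^2W\sqrt{\frac{e^{W\Delta}J_n}{\eta\varepsilon}} .
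\end{multline}

\emph{Step 4: summing over time.} The future hypotheses are independent of $U$ given $\cF_n$, so $\bE J_n=I(U;\cF_{n+W}|\cF_n)$. Each round lies in at most $W$ windows. The chain rule therefore gives $\sum_n\bE J_n\leq WH(U)$. Average~\eqref{eq:onestep} over $\cF_n$ and $n$, and apply Jensen's inequality once more.
\end{proof}

The theorem covers unknown rules as well. Let $U$ include the index of a rule from a countable list, with a prior of full support and finite entropy. For each fixed truth $U=u$, the probability of an unsupported output and the left side of~\eqref{eq:complete} obey the same bounds divided by $\bP(U=u)$.

It also covers changing graphs. Let $U$ include the graphs up to time $T+W$, and read $\cN_\ell$ in~\eqref{eq:support} and~\eqref{eq:alg} as the set of agents that $\ell$ hears during rounds $n+1,\dots,n+W$. The proof is unchanged, and the bound is small when $H(U)/T$ is small.

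If $\Delta=O(\varepsilon)$, the right side of~\eqref{eq:complete} can be made less than $\gamma$ with $T$ polynomial in $N$, $H(U)$, $1/\varepsilon$, $1/\eta$ and $1/\gamma$. For strong signals, an exponential waiting time is unavoidable. Indeed, let identical agents post their signals, together with the maximum likelihood estimate of $\theta_{i-1}$ from the last signals of $d$ neighbors. Until one of these estimates is wrong, which takes time of order $e^{\Omega(d)}/N$, the record is the same for all graphs.

\subsection{Optimality}
\begin{Thm}[\bf Exact trade-off]\label{thm:rd}
Under Assumptions~\ref{asm:chain}--\ref{asm:key}, for every prior on $G$ and every loss,
\begin{equation}\label{eq:rd}
R(D)=\min I(G;\tau).
\end{equation}
The minimum is over random schedules $\tau$, jointly distributed with $G$, such that $G$ supports $\tau$ almost surely and $\bE\,r_k(\tau)\leq D_k$ for all $k$. If there is no such $\tau$, no rule has risks at most $D$.
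\end{Thm}
\begin{proof}
Take a rule with risks at most $D$. Let $n$ be uniform on $\{0,\dots,T-1\}$ and independent of everything else. Then $I(G;\widehat\tau_n)\leq I(G;\cF_\infty)$. The laws of $(G,\widehat\tau_n)$ lie in a finite-dimensional simplex, on which mutual information is continuous. Take limit points as $T\to\infty$ and then as $\eta\to0$. By~\eqref{eq:sound}, and by~\eqref{eq:complete} with $W$ arbitrarily large, the limit is feasible in~\eqref{eq:rd}. Its mutual information is at most the leakage.

Conversely, take a feasible $\tau$ and let $U=(G,\tau)$. At time $i$, agent $k$ posts all signals $\zeta_{j,t}$ with $1\leq t\leq i-\tau_{jk}$. This is possible by induction: for $j\neq k$, condition~\eqref{eq:support} provides a neighbor that posted them at time $i-1$. The agent also posts a belief based on these signals whose expected loss is within $1/i$ of optimal. By stationarity and martingale convergence, its risk is $\bE\,r_k(\tau)$. The record is a function of $\tau$, the hypotheses and the signals, and the last two are independent of $(G,\tau)$. So the leakage is at most $I(G;\tau)$.
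\end{proof}

Let $P_\tau$ be the prior probability of the set of graphs that support $\tau$. For a feasible $\tau$, the law of $G$ given $\tau$ is concentrated on that set. Hence
\begin{equation}\label{eq:mass}
I(G;\tau)\geq\bE\log(1/P_\tau).
\end{equation}
Call an edge between distinct agents \emph{forced} by $\tau$ if it belongs to every supporting graph. If row $j$ of $\tau$ has a finite off-diagonal entry, then $\tau$ forces an edge out of $j$, namely the edge to any $\ell\neq j$ that minimizes $\tau_{j\ell}$.

\begin{Cor}[\bf The two extremes]
(i) If no edge between distinct agents has prior probability above $p$, then $R(D)\geq(r_k^\circ-D_k)\log(1/p)$ for every $k$.

(ii) Let $d_G$ be the matrix of graph distances. The smallest attainable risks are $D_k^\star=\bE\,r_k(d_G)$. Suppose that the loss is the squared loss, that $\Pi$ is invertible, and that each agent has at least two distinct likelihoods. Then $R(D^\star)=H(G)$.
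\end{Cor}
\begin{proof}
(i) A feasible $\tau$ has a finite off-diagonal entry with probability at least $r_k^\circ-D_k$. It then forces an edge, so $P_\tau\leq p$. Apply~\eqref{eq:mass}.

(ii) The graph supports $d_G$, and every supported $\tau$ satisfies $\tau\geq d_G$ entrywise. This identifies $D^\star$, and shows that a schedule feasible for $D^\star$ has $r_k(\tau)=r_k(d_G)$ almost surely. Under the squared loss, this equality means that the two posteriors of $\theta_0$ coincide.

Suppose that $j\to k$ is an edge and $\tau_{jk}>1$. Then the posterior under $d_G$ is a function of the signals other than $\zeta_{j,-1}$. Let $\alpha$ be the law of $\theta_{-1}$ given the signals allowed by $d_G$ up to time $-1$, except $\zeta_{j,-1}$. It is strictly positive. The posterior under $d_G$ is obtained from $\alpha$ by multiplying by $L_j(\zeta_{j,-1}|\cdot)$, applying $\Pi$, multiplying by $L_k(\zeta_{k,0}|\cdot)$ and normalizing.

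Inverting these steps expresses the normalized vector $L_j(\zeta_{j,-1}|\cdot)$ as a function of the other signals. This is impossible, because given the hypotheses that vector is nonconstant and independent of them. Hence the unit entries of $\tau$ are exactly the edges of $G$, and $I(G;\tau)=H(G)$.
\end{proof}

\subsection{The Role of Adaptation}
Without Assumption~\ref{asm:chain}, the trade-off disappears. The construction borrows from distributed monitoring the idea of staying silent until a local condition fails~\cite{ssk}.

\begin{Thm}[\bf Fixed hypothesis]\label{thm:static}
Suppose that $\theta_i=\theta^\star$ for all $i$, that $G$ is strongly connected almost surely, and that any two hypotheses have distinct likelihoods at some agent. For each $\gamma>0$ there are a rule with leakage at most $\gamma$ and a time $i_0$ with the following property. At every $i\geq i_0$, the decision of every agent maximizes the joint likelihood of all signals in the network up to time $i-2N$.
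\end{Thm}
\begin{proof}
Let $A_{k,t}$ be the set of hypotheses that maximize the likelihood of $\zeta_{k,1:t}$. From a time $n_0$, the agents compute $\bigcap_kA_{k,n_0}$ in $N$ rounds of intersecting their sets with those of their neighbors. Each of these messages is masked by its own one-time pad of $|\Theta|$ bits, stored in $U$. Let $\widehat\theta$ be the first element of the intersection, or a default value if it is empty.

From time $n_0+N$ on, agent $k$ raises a permanent alarm as soon as $\widehat\theta\notin A_{k,t}$ or it hears an alarm. Alarmed agents post all the signals they know. Before $i_0=n_0+3N$, all agents post the uniform belief. At $i\geq i_0$, an agent that holds all signals up to time $i-2N$ decides for a maximizer of their joint likelihood. Otherwise it decides for $\widehat\theta$.

If $\widehat\theta$ is not a joint maximizer at time $t=i-2N$, then $\widehat\theta\notin A_{k,t}$ for some $k$. All agents are then alarmed by time $t+N$, and all hold the required signals by time $t+2N$. The decisions are therefore as claimed.

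Let $\mathcal E$ be the event that $A_{k,t}=\{\theta:L_k(\cdot|\theta)=L_k(\cdot|\theta^\star)\}$ for all $k$ and all $t\geq n_0$. By the strong law of large numbers, $\bP(\mathcal E)\to1$ as $n_0\to\infty$. On $\mathcal E$, we have $\widehat\theta=\theta^\star$ and no alarm is raised, so the record consists of uniform bits and functions of $\theta^\star$. The hypothesis and the signals $\zeta$ are independent of $G$, and therefore
\[
I(G;\cF_\infty)\leq I(G;\cF_\infty\mid\theta^\star,\zeta)\leq\bP(\mathcal E^c)H(G).
\]
This is at most $\gamma$ for large $n_0$.
\end{proof}

\section{Erd\H{o}s--R\'enyi Networks}\label{sec:er}
\subsection{Setup}
Let each directed edge between distinct agents be present independently with probability $p\in(0,1)$. An agent hears at least one of $m$ given other agents with probability $z_m=1-(1-p)^m$. Put $w_m=\log(1/z_m)$, so that $w_1=\log(1/p)$.

We have $w_m=g(\lambda m)$ with $\lambda=-\log(1-p)\geq p$ and $g(y)=-\log(1-e^{-y})$. The function $g$ is decreasing, satisfies $g(y)\leq\log(1+1/y)$, and has integral $\pi^2/6$ over $(0,\infty)$. Comparison with the integral gives
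\begin{equation}\label{eq:euler}
\sum_{m=1}^Nw_m=(1+o(1))\frac{\pi^2}{6p}\quad\text{as }p\to0,\ Np\to\infty .
\end{equation}

For a schedule $\tau$, let $s_k$ be the number of finite entries in column $k$, and call $k$ \emph{served} if $s_k\geq2$. Let $\kappa$ be the number of served agents and $a$ the number of forced edges.

\begin{Lem}[\bf Cost of a schedule]\label{lem:cost}
Every schedule satisfies $s_k\leq a+1$ for all $k$, and
\begin{equation}\label{eq:cost}
\log(1/P_\tau)\geq a\,w_1+\sum_{m=a+1}^{\kappa}w_m .
\end{equation}
\end{Lem}
\begin{proof}
Each $j\neq k$ with $\tau_{jk}<\infty$ has a forced outgoing edge, so $s_k-1\leq a$.

Let $V$ be the set of agents with a forced incoming edge, so that $|V|\leq a$. For a served $k\notin V$, let $\sigma(k)$ be the smallest size of a set of other agents that meets $\cN_k$ in every supporting graph. List these served agents as $k_1,k_2,\dots$ in nondecreasing order of $\sigma$. There are at least $\kappa-|V|$ of them.

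We claim that $\sigma(k_r)\leq|V|+r$. Choose $j\neq k_r$ with $\tau_{jk_r}<\infty$. Let $k^*$ minimize $\tau_{jk}$ over $k\in\{k_r,k_{r+1},\dots\}\setminus\{j\}$. By~\eqref{eq:support}, the set $\{\ell:\tau_{j\ell}<\tau_{jk^*}\}$ meets $\cN_{k^*}$ in every supporting graph. Its members other than $j$ are served, so it is contained in $\{j\}\cup V\cup\{k_1,\dots,k_{r-1}\}$. Thus $\sigma(k_r)\leq\sigma(k^*)\leq|V|+r$.

The neighborhoods of different agents are independent. It follows that $P_\tau\leq p^a\prod_{m=|V|+1}^{\kappa}z_m$, which implies~\eqref{eq:cost}.
\end{proof}

For the closed form we consider \emph{slow tracking by identical agents}. The loss is the error loss. All agents have the same likelihoods $L(\cdot|\theta)$, which are pairwise distinct. The transition matrix is $\Pi=I+\varepsilon Q$, where $Q$ is a fixed generator with off-diagonal entries at least $1$.

Let $e_s$ be the optimal steady-state error probability given $s$ undelayed signal streams, so that $e_1=r_k^\circ$. We use the filtering theorem of Khasminskii and Zeitouni~\cite{kz}; see also~\cite[Eq.~(1.4)]{chig}. Its conditions hold here because the log-likelihood ratios are bounded and the divergences are positive. Since divergences add over streams, it gives, for each fixed $s$ as $\varepsilon\to0$,
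\begin{equation}\label{eq:kz}
e_s\sim\frac{\varepsilon\log(1/\varepsilon)}{s}\sum_{\theta\neq\theta'}\frac{\nu(\theta)Q(\theta,\theta')}{D_{KL}(L(\cdot|\theta')\|L(\cdot|\theta))}.
\end{equation}

\subsection{The Price of Cooperation}
\begin{Thm}[\bf Leakage on random graphs]\label{thm:er}
(a) Let the chain, the likelihoods and the loss be arbitrary, subject to Assumptions~\ref{asm:chain} and~\ref{asm:bounded}. Let $r^{\rm c}$ be the Bayes risk given all signals without delay. If $r_k^\circ>r^{\rm c}$ and $D_k\leq(1-\gamma)r_k^\circ+\gamma r^{\rm c}$ for every $k$, then
\begin{equation}
R(D)\geq\gamma\sum_{m=1}^Nw_m .
\end{equation}
(b) For slow tracking by identical agents, let $R_K$ be either the upper or the lower limit of $R(e_1/K,\dots,e_1/K)$ as $\varepsilon\to0$. If $N\to\infty$, $p\to0$, $Np/\log N\to\infty$ and $2\leq K\leq N/2$, then
\begin{equation}\label{eq:law}
R_K=(1+o(1))\left[\Big(1-\frac1K\Big)\frac{\pi^2}{6p}+K\log\frac1p\right].
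\end{equation}
This value is attained without a shared key by agents that know only their own neighborhoods.
\end{Thm}

The first term of~\eqref{eq:law} pays for spreading information to everyone, and it does not depend on $N$. The second pays for collecting $K$ signal streams. For comparison, the entropy of the whole graph is about $N^2p\log(1/p)$.

\begin{proof}
\emph{Part (a).} We have $r_k(\tau)=r_k^\circ$ when $k$ is not served, and $r_k(\tau)\geq r^{\rm c}$ always. A feasible $\tau$ thus serves each agent with probability at least $\gamma$, so $\bE\kappa\geq\gamma N$. Since $w_m$ decreases, the right side of~\eqref{eq:cost} is at least $\sum_{m\leq\kappa}w_m\geq(\kappa/N)\sum_{m\leq N}w_m$. Apply~\eqref{eq:mass} and Theorem~\ref{thm:rd}.

\emph{Part (b), lower bound.} We have $r_k(\tau)\geq e_{s_k}$. By~\eqref{eq:kz}, any limit point of feasible laws as $\varepsilon\to0$ satisfies $\bE[1/s_k]\leq1/K$ for all $k$. Hence $\bP(s_k=1)\leq1/K$ and, by Jensen's inequality, $\bE s_k\geq K$. Therefore
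\begin{equation}\label{eq:moments}
\bE\kappa\geq(1-1/K)N,\qquad\bE a\geq K-1 .
\end{equation}
Let $m_0=\lceil1/(pw_1)\rceil$. Since $pm_0\to0$, we have $\sum_{m\leq m_0}w_m=o(1/p)$. Also $w_{m_0}\leq\log(1+w_1)=o(w_1)$. Using $\sum_{m\leq a}w_m\leq\sum_{m\leq m_0}w_m+aw_{m_0}$ in~\eqref{eq:cost}, we obtain, uniformly in $\tau$,
\[
\log\frac1{P_\tau}\geq(1-o(1))\,a\,w_1+\frac\kappa N\sum_{m=1}^Nw_m-o(1/p).
\]
Take expectations and use~\eqref{eq:mass}, \eqref{eq:euler}, \eqref{eq:moments} and $w_1=o(1/p)$.

\emph{Part (b), construction.} Set
\begin{gather*}
\rho=\sqrt{\frac{\log N}{Np}},\qquad K'=\max\{\lceil K\rceil+1,\lceil p^{-1/2}\rceil\},\\
\xi=\frac{1-1/K+N^{-3}}{1-1/K'-N^{-3}} .
\end{gather*}
Then $\rho\to0$ and $\xi=(1+o(1))(1-1/K)$. For large $N$ we have $K'\leq N/2+2$, and $\xi\leq1$ because $1/K-1/K'\geq N^{-2}$. With probability $\xi$, agent $1$ starts the following procedure. Otherwise all agents work alone.

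\begin{enumerate}
\item Agent $1$ declares itself a \emph{relay}. In round $k=2,\dots,N$, if agent $k$ hears a relay, it declares itself a relay with probability $\rho$. Let $Y=(Y_2,\dots,Y_N)$ record these declarations. From then on, agent $1$ can broadcast an item: relay $k$ reposts it exactly $k-1$ rounds later, and every other agent reposts it exactly $N$ rounds later.
\item Put $v_1=1$. For $r<K'$, let $v_{r+1}$ be the lowest-numbered member of $\cN_{v_r}\setminus\{v_1,\dots,v_r\}$. This path is built in stages of fixed length. Agent $1$ broadcasts the current list, its last member posts the next name, and the name is passed back along the path. The final list is also broadcast.
\item The signals of $v_1,\dots,v_{K'}$ are continually passed along the path to agent $1$ and broadcast. Each agent posts the Bayes decision based on its own signals and on the broadcast signals that it has reposted.
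\end{enumerate}
An item that does not arrive is not forwarded. The procedure \emph{fails} if some agent hears no relay or if the path cannot be completed. In the next two paragraphs we condition on the procedure being started.

\emph{Probability of failure.} Let $M=\lceil6p^{-1}\log N\rceil$, which is less than $N$ for large $N$. The declarations before round $k$ are independent of $\cN_k$. So when there are $m$ relays, the next agent joins with probability $\rho z_m$. The number $X$ of trials needed to reach $M$ relays is a sum of independent geometric variables, and
\[
\bE\Big(1-\frac{\rho p}2\Big)^{-X}=\prod_{m<M}\Big(1-\frac p{2z_m}\Big)^{-1}\leq\exp\sum_{m<M}\frac p{z_m}.
\]
Since $p/z_m\leq p+1/m$, the right side is $N^{O(1)}$. Thus $\bP(X\geq N)\leq e^{-\rho pN/2}N^{O(1)}$, which is smaller than any fixed power of $1/N$ for large $N$. Conditioning on $Y$ reweights the neighborhood of a non-relay by a likelihood between $1-\rho$ and $1$. If there are at least $M$ relays, such an agent therefore misses them all with conditional probability at most $N^{-6}/(1-\rho)$. Each step of the path examines a new neighborhood, so the path fails with probability at most $N(1-p)^{N/3}$. Altogether, the failure probability is at most $N^{-3}$ for large $N$.

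\emph{Leakage.} Given the earlier declarations, with $m$ relays and $z=z_m$, the information that $Y_k$ carries about $G$ is
\[
\rho z\log\frac1z+z(1-\rho)\log\frac{1-\rho}{1-\rho z}+(1-z)\log\frac1{1-\rho z}.
\]
By $\log y\leq y-1$, the last two terms sum to at most $\rho^2z(1-z)/(1-\rho z)$. Since $1-z\leq w_m$, the whole expression is at most $\rho z_mw_m/(1-\rho)$. The expected number of trials made with exactly $m$ relays is at most $1/(\rho z_m)$. The chain rule gives
\begin{equation}\label{eq:relayinfo}
I(G;Y)\leq\frac1{1-\rho}\sum_{m=1}^Nw_m .
\end{equation}
Given the earlier steps, each step of the path $v$ is a function of a geometric variable with parameter $p$, whose entropy is at most $w_1+1$. Hence
\begin{equation}\label{eq:pathinfo}
H(v)\leq K'(w_1+1)\leq(1+o(1))Kw_1+o(1/p).
\end{equation}
Let $G'$ equal $G$ on failure and a constant otherwise. Then $H(G')\leq\log2+N^{-3}N^2\leq1$ for large $N$. The record is a function of $(Y,v,G')$, the hypotheses and the signals.

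If the procedure is not started, the record is independent of $G$. The leakage is therefore at most $\xi\,[I(G;Y)+H(v)+1]$. By~\eqref{eq:euler}, \eqref{eq:relayinfo} and~\eqref{eq:pathinfo}, this is at most the right side of~\eqref{eq:law}.

\emph{Risk.} On success, every agent has $K'$ streams with delay at most $2N$. Its steady-state error is then at most $e_{K'}+\bP(\theta_0\neq\theta_{-2N})=e_{K'}+O(\varepsilon)$. In every other case the error is at most $e_1$, because the agent keeps its own signals. By~\eqref{eq:kz}, the ratio of its risk to $e_1$ has upper limit, as $\varepsilon\to0$, at most
\[
1-\xi+\xi\big(N^{-3}+1/K'\big)=1/K-N^{-3}.
\]
The risk is thus below $e_1/K$ for all small $\varepsilon$.
\end{proof}

\section{Conclusions}
Graph learning from social interactions does not depend on the agents using a log-linear rule. Any network that tracks a changing hypothesis exposes a schedule of information flow that accounts for its accuracy, and a suitable rule exposes nothing else. This gives the exact trade-off between accuracy and disclosure for every prior, and a closed form on random graphs. Optimal tracking can expose the entire graph, whereas a fixed hypothesis can be learned almost invisibly.

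The results assume an observer that eventually learns the true hypotheses and has no computational limits. Formula~\eqref{eq:law} concerns an infinite horizon, with the slow-switching limit taken before the network grows. It remains open to find the trade-off when the observer is never told the hypotheses, and to decide for which priors the value~\eqref{eq:rd} can be attained by agents that know only their own neighbors.

\end{document}
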